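\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\mathrm e}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title[A single ranking for all large budgets]{Asymptotically optimal guarantees for submodular maximization at all large budgets from a single ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C27, 90C59, 68W25}
\keywords{approximation, cardinality, incremental maximization, ranking, submodular function, value oracle}

\begin{document}

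\begin{abstract}
We study how well one ranking of an $n$-element set can maximize a nondecreasing submodular function over subsets of size $T$, when $T$ is not known in advance. We give a randomized polynomial-time algorithm in the value oracle model. With probability $1-o(1)$, the initial segments of its ranking achieve the ratio $1-(1-c)/(1+2\sqrt{c(1-c)})-o(1)$, where $c=T/n$, for all $T\ge n/2$ at once. By a hardness result of Filmus, Schwartz and Smal, polynomially many queries cannot give an asymptotically better ratio at any fixed rational $c$ in this range, even if $T$ is known. For $T<n/2$ the same ranking achieves $1-(1+c)^{-1-1/c}-o(1)$. For fixed $c$ this exceeds the ratio $1-1/\e$ of the greedy algorithm, but it is smaller than what can be achieved when $T$ is known.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set of $n$ elements and let $f\colon 2^X\to\mathbb R_+$ be nondecreasing and submodular, with $f(\emptyset)=0$. The function is accessed through an oracle that returns $f(S)$ for any $S\subset X$. For each budget $1\le T\le n$ we are interested in
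\begin{align}\label{prob}
\OPT_T=\max\{f(S)\colon S\subset X,\ |S|=T\}.
\end{align}
A \emph{ranking} is a linear order on $X$, and $S_T$ denotes the set of its first $T$ elements. A ranking thus proposes a solution of \eqref{prob} for every $T$, and these solutions are nested.

The standard ranking is the greedy one, which repeatedly appends an element of largest marginal gain. Nemhauser, Wolsey and Fisher \cite{NWF78} showed that it satisfies
\begin{align}\label{NWF}
f(S_K)\ge \bigl(1-\e^{-K/T}\bigr)\OPT_T
\end{align}
for all $K$ and $T$. With polynomially many queries, the resulting constant $1-1/\e$ cannot be improved uniformly in $T$ and $n$ \cite{NW78}. Laitila and Moilanen \cite{LM} observed that more is true for $T>n/2$, because any two feasible sets then share at least $2T-n$ elements. For unrestricted curvature, their tight guarantee for the greedy ranking is
\begin{align}\label{LM}
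\frac{f(S_T)}{\OPT_T}\ge 1-\frac{n-T}{T}\left(1-\frac1T\right)^{n-T},\qquad T\ge n/2.
\end{align}
They also treated bounded curvature, for which see \cite{CC84} and \cite{SVW17}. We make no assumption on the curvature here.

Better guarantees are available if the algorithm is told $T$. Write $c=T/n$. Filmus, Schwartz and Smal \cite{FSS} showed that the measured continuous greedy algorithm of Feldman, Naor and Schwartz \cite{FNS11} achieves $1-(1-c)^{1/c}$, and that this is optimal when $1/c$ is an integer. For $1/2\le c\le1$ they proved the upper bound
\begin{align}\label{rho}
\rho(c)=1-\frac{1-c}{1+2\sqrt{c(1-c)}},
\end{align}
and they attained it for coverage functions. When $1/2<c<1$, it is strictly larger than their guarantee for general $f$.

A solution computed for one budget, however, need not be contained in the solution computed for the next. Nestedness is essential when a plan is carried out in stages, as in the priority rankings used for conservation planning \cite{M07}. It is the subject of incremental maximization \cite{BDGH22}, and it does have a cost. Bienkowski et al.\ \cite{BBB26} showed that there are functions for which no ranking has ratio above $4/5$ at all budgets. They also showed that a ranking with ratio $1/1.373\approx0.728$ always exists, by a construction that is not efficient.

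This leaves a natural question about the range of \eqref{LM}: must an efficiently computed ranking give up anything, compared with the best efficient algorithm for each separate budget? We show that asymptotically it need not. Let
\begin{align*}
R(c)=\begin{cases}
1-(1+c)^{-1-1/c}, & 0<c<1/2,\\
\rho(c), & 1/2\le c\le 1.
\end{cases}
\end{align*}

\begin{theorem}\label{thm1}
There is a randomized polynomial-time algorithm that, given a value oracle for a nondecreasing submodular $f\colon 2^X\to\mathbb R_+$ with $f(\emptyset)=0$, returns a ranking of $X$ with the following property. With probability $1-o(1)$,
\begin{align}\label{main}
f(S_T)\ge\bigl(R(T/n)-O(n^{-1/8})\bigr)\OPT_T\qquad\text{for all }1\le T\le n,
\end{align}
where the implied constant is absolute.

For $T\ge n/2$ the guarantee is best possible. If $c\in[1/2,1)$ is rational and $\varepsilon>0$, then no algorithm making polynomially many queries achieves the ratio $R(c)+\varepsilon$ for the single budget $T=cn$.
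\end{theorem}

The second statement is the hardness theorem of \cite{FSS}; our contribution is the first. The proof is given in Section \ref{secproof}.

\begin{remark}
For every fixed $0<c<1$, the ratio $R(c)$ exceeds the limiting worst-case ratio of the greedy ranking. For $c<1/2$ this follows from $(1+c)^{1+1/c}>\e$. For $c\ge1/2$, put $y=(1-c)/c\in(0,1]$. The bound \eqref{LM} tends to $1-y\e^{-y}$, whereas $\rho(c)=1-y(1+\sqrt y)^{-2}$, and $\e^y\le1+2y<(1+\sqrt y)^2$. Some values are as follows.
\begin{center}\small
\begin{tabular}{lccccccc}
$c$ & $1/4$ & $1/3$ & $0.5$ & $0.6$ & $0.7$ & $0.8$ & $0.9$\\ \hline
greedy ranking \cite{LM} & .632 & .632 & .632 & .658 & .721 & .805 & .901\\
known budget \cite{FSS} & .684 & .704 & .750 & .783 & .821 & .866 & .923\\
Theorem \ref{thm1} & .672 & .684 & .750 & .798 & .843 & .889 & .938\\
upper bound \cite{FSS} & .684 & .704 & .750 & .798 & .843 & .889 & .938
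\end{tabular}
\end{center}
Below $c=1/2$, our guarantee falls short of $1-(1-c)^{1/c}$ by $O(c^2)$. A second and simpler ranking attains that value for all $T<n/2$ (Remark \ref{remlow}). We do not know whether one ranking can attain both it and $\rho$.
\end{remark}

\begin{corollary}
Let $c\in[1/2,1)$ be rational. As $n\to\infty$, the best ratio achievable for \eqref{prob} with $T=cn$ and polynomially many queries is $\rho(c)$. It is the same whether the algorithm is given $T$ or must output a ranking without knowing $T$.
\end{corollary}

\begin{proof}
The first part of Theorem \ref{thm1} attains $\rho(c)-o(1)$ without using $T$. The second part applies also to algorithms that know $T$.
\end{proof}

In particular, the tightness of $1-(1-c)^{1/c}$ reported in \cite[Section 2.1]{K26} cannot extend to $1/2<c<1$.

The ranking is based on a vector $z\in[0,1]^X$ that stands in for an unknown good set. As $\theta$ grows from $0$ to $1$, we include the element $i$ with probability $\theta^2+2\theta(1-\theta)z_i$. These solutions are nested, and the bounds that we obtain on their sizes and values trace out a parabola. We prove that one parabola, suitably chosen, lies above the required value at every budget $T\ge n/2$ (Lemma \ref{lemparabola}). Small budgets need different elements, which we select first by a greedy procedure. We then prove that these earlier selections pay for the space they take up (Lemma \ref{lemgrad} and inequality \eqref{cut}).

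Several ingredients come from earlier work. The comparison of a rising and a falling solution in Lemma \ref{lemgrad} is the double greedy argument of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS15}. Unbalanced versions of it, with the same three weights as ours, appear in \cite{BFNS14}, \cite{Q22} and \cite{BF24}. We regard the ratio $\rho(c)$ for one known budget as implicit in the analysis of \cite{BFNS14}. The point of Lemma \ref{lemgrad} is that the rising path may be prescribed arbitrarily. Our initial greedy procedure is a budget-free form of the algorithm of \cite{FNS11}. Mixing a fractional solution with a constant vector is used for coverage functions in \cite{FSS}. The search for $z$ uses online gradient ascent \cite{Z03} and is close in spirit to the approximate-or-separate method of \cite{BNW25}.

\section{Proof of Theorem \ref{thm1}}\label{secproof}

We first construct a nested family of fractional solutions, and afterwards round it to a ranking. The construction will be applied to a contraction of $f$, so we describe it for a nondecreasing submodular function $g$ on a set $Y$ of $m\ge5$ elements, with $g(\emptyset)=0<g(Y)$. We put $\gamma=1/m$.

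For $x\in[0,1]^Y$, let $F(x)$ be the expectation of $g(S)/g(Y)$, where $S$ contains each $i$ independently with probability $x_i$. Thus $F(0)=0$ and $F(\one)=1$. We write
\begin{align*}
D_i(x)=m\frac{\partial F}{\partial x_i}(x),\qquad
\langle a,b\rangle=\frac1m\sum_{i\in Y}a_ib_i,\qquad
\|x\|=\frac1m\sum_{i\in Y}|x_i|.
\end{align*}
Products, maxima $\vee$ and inequalities of vectors are taken coordinatewise. We use the following standard facts \cite{CCPV11}. The function $F$ is affine in each coordinate and concave along nonnegative directions. The function $D_i$ takes values in $[0,m]$, does not depend on $x_i$, and is nonincreasing in $x$.

By sampling, polynomially many queries give estimates $\widehat F(x)\in[0,1]$ and $\widehat D_i(x)\in[0,m]$ that are within $\gamma^2$ of the true values, except with probability $2^{-m}$. We use polynomially many estimates and assume from now on that all of them are this accurate. All constants implied by $O(\cdot)$ are absolute.

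\begin{proposition}\label{prop}
With probability $1-o(1)$, Algorithm \ref{alg} below returns in polynomial time a continuous nondecreasing path $\pi\colon[0,1]\to[0,1]^Y$ with $\|\pi(t)\|=t$, for which the following holds. There are a number $t_0\in[0,1]$ and a nondecreasing concave function $\Phi\colon[0,1]\to[0,1]$ such that $F(\pi(t))\ge\Phi(t)-O(\gamma)$ for all $t$, and such that, for every $O\subset Y$ and $v=F(\one_O)$:
\begin{itemize}
\item[(a)] if $\|\one_O\|=c\ge1/2$, then $\Phi(c)\ge\rho(c)v-O(\gamma)$;
\item[(b)] if $\max\{\gamma,\|\one_O\|\}\le c\le1$, $0\le t\le\min\{c,1/2\}$ and $s=\min\{t,t_0\}$, then
\begin{align*}
\Phi(t)\ge\left(1-(1-s)^{1/c}\left(1-\frac{t-s}{c}\right)\right)v-O(\gamma).
\end{align*}
\end{itemize}
\end{proposition}

\subsection*{Two lemmas}
For $\theta\in[0,1]$ we always write $\eta=1-\theta$. For $z\in[0,1]^Y$, let
\begin{align*}
b_\theta(z)=\theta^2\one+2\theta\eta z.
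\end{align*}
Its $i$th coordinate has derivative $2\theta(1-z_i)+2\eta z_i\ge0$ in $\theta$. Hence $b_\theta(z)$ increases from $0$ to $\one$.

Let $x\in(0,1]^Y$. A \emph{staircase} to $x$ is a sequence $0=\ell^0\le\ell^1\le\dots\le\ell^N=x$ in which step $j$ raises one coordinate $i_j$ by some $\Delta_j>0$. With it we associate the decreasing sequence
\begin{align*}
u^j_i=1-\frac{1-x_i}{x_i}\,\ell^j_i,
\end{align*}
which runs from $u^0=\one$ to $u^N=x$. We also define the weighted averages
\beg{align*}
A_i=\sum_{j\colon i_j=i}\frac{\Delta_j}{x_i}D_i(\ell^j),\qquad
B_i=\sum_{j\colon i_j=i}\frac{\Delta_j}{x_i}D_i(u^j),\qquad
w_i=(1-x_i)A_i+x_iB_i.
\end{align*}
Since $\ell^j\le x\le u^j$, we have $0\le B_i\le A_i\le m$.

\begin{lemma}\label{lemgrad}
For every staircase to $x$, every $O\subset Y$ and every $\theta\in[0,1]$,
\begin{align*}
\theta^2+2\theta\eta F(\one_O)\le F(x)+\langle w,\,b_\theta(\one_O)-x\rangle.
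\end{align*}
\end{lemma}

\begin{proof}
Adding up the changes of $F$ along the two sequences gives
\begin{align}\label{tele}
F(x)=\langle x,A\rangle,\qquad 1-F(x)=\langle\one-x,B\rangle.
\end{align}
Let $o^j$ agree with $u^j$ on $O$ and with $\ell^j$ outside $O$. Then $o^0=\one_O$, $o^N=x$ and $\ell^j\le o^j\le u^j$. Put $i=i_j$. If $i\in O$, then
\begin{align*}
F(o^{j-1})-F(o^j)=\frac{(1-x_i)\Delta_j}{mx_i}D_i(o^j)\le\frac{(1-x_i)\Delta_j}{mx_i}D_i(\ell^j).
\end{align*}
If $i\notin O$, this difference equals $-\Delta_jD_i(o^j)/m\le-\Delta_jD_i(u^j)/m$. Summation over $j$ yields
\begin{align}\label{dg}
F(\one_O)-F(x)\le\langle\one_O,(\one-x)A\rangle-\langle\one-\one_O,xB\rangle.
\end{align}
As $\theta^2+2\theta\eta+\eta^2=1$, it follows from \eqref{tele} and \eqref{dg} that
\begin{align*}
\theta^2+2\theta\eta F(\one_O)-F(x)
&=\theta^2(1-F(x))+2\theta\eta(F(\one_O)-F(x))-\eta^2F(x)\\
&\le\frac1m\sum_{i\in Y}(\kappa_iA_i+\kappa_i'B_i),
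\end{align*}
where, with $\chi=\one_O$,
\begin{align*}
\kappa_i=2\theta\eta\chi_i(1-x_i)-\eta^2x_i,\qquad
\kappa_i'=\theta^2(1-x_i)-2\theta\eta(1-\chi_i)x_i.
\end{align*}
Let $b=b_\theta(\one_O)$. Expanding the products shows that $\kappa_i+\kappa_i'=b_i-x_i$ and $\kappa_i=(b_i-x_i)(1-x_i)-(x_i-\theta)^2$. Therefore
\begin{align*}
\kappa_iA_i+\kappa_i'B_i=(b_i-x_i)w_i-(x_i-\theta)^2(A_i-B_i)\le(b_i-x_i)w_i,
\end{align*}
which proves the lemma.
\end{proof}

The second lemma concerns the parabola $\theta\mapsto(\theta^2+2\theta\eta p,\ \theta^2+2\theta\eta q)$, which joins $(0,0)$ to $(1,1)$. Suppose that its control point $(p,q)$ lies on a line of slope
\begin{align*}
\sigma=5/7
\end{align*}
through $(c,v)$. The lemma says that the parabola then passes above $(c,\rho(c)v)$, wherever on the relevant part of that line the control point lies.

\begin{lemma}\label{lemparabola}
Let $1/2\le c<1$ and $1-\sigma(1-c)\le v\le1$, and put $P=c+(1-v)/\sigma\in[c,1]$. Let $1/2\le p\le P$ and $q=v+\sigma(p-c)$. If $\theta\in(0,1)$ is the solution of $\theta^2+2\theta\eta p=c$, then
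\begin{align*}
\theta^2+2\theta\eta q\ge\rho(c)v.
\end{align*}
\end{lemma}

\begin{proof}
Put $\delta=1-c$. The solution $\theta$ is unique and decreases as $p$ grows. We have
\begin{align*}
\theta^2+2\theta\eta q=\sigma c+(1-\sigma)\theta^2+2\theta(1-\theta)(v-\sigma c).
\end{align*}
The right-hand side is concave in $\theta$, because $v-\sigma c\ge1-\sigma$. It therefore suffices to consider $p=1/2$ and $p=P$.

Suppose first that $p=1/2$, so that $\theta=c$. We must show that
\begin{align*}
c^2+2c\delta\bigl(v-\sigma(c-1/2)\bigr)\ge\rho(c)v.
\end{align*}
Since $2c\delta\le1/2\le\rho(c)$, we may assume that $v=1$. The claim then becomes
\begin{align}\label{right}
\delta+\sigma c(2c-1)\le\frac1{1+2\sqrt{c\delta}}.
\end{align}
Write $a=2c-1=2t/(1+t^2)$ with $0\le t<1$. The two sides of \eqref{right} are $\frac12+a(5a-2)/14$ and $\frac12+t^2/2$. Hence \eqref{right} follows from
\begin{align*}
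7t^5+14t^3+4t^2-13t+4\ge0.
\end{align*}
For $t\le1/3$, this holds because $4t^2-13t+4\ge1/9$. For $t\ge1/3$, the tangent at $1/2$ gives $14t^3+4t^2\ge(29t-9)/2$, so the polynomial is at least $(3t-1)/2\ge0$.

Suppose next that $p=P$. Then $q=1$ and $v=1-\sigma(P-c)$, and the value to be bounded is $1-\eta^2$. Put
\begin{align*}
\zeta=\frac{\sqrt\delta}{\sqrt c+\sqrt\delta}\in(0,1/2],\qquad\nu=\zeta^2+(1-\zeta)^2.
\end{align*}
Then $\rho(c)=1-\zeta^2$, $c=(1-\zeta)^2/\nu$ and $\delta=\zeta^2/\nu$. The equation for $\theta$ gives
\begin{align*}
2\theta\eta(P-c)=c\eta^2-\delta\theta^2=\frac{(\eta-\zeta)(\eta+\zeta-2\zeta\eta)}{\nu},
\end{align*}
and in particular $\eta\ge\zeta$. The claim reads $\eta^2-\zeta^2\le\sigma(1-\zeta^2)(P-c)$, so it follows from
\begin{align}\label{left}
2\theta\eta\cdot\frac{\nu}{1-\zeta^2}\cdot H\le\sigma,\qquad\text{where }H=\left(1-\frac{2\zeta\eta}{\zeta+\eta}\right)^{-1}.
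\end{align}
Note that $H$ is increasing in $\zeta$.

If $\eta\le1/3$, we use $\nu\le1-\zeta^2$ and $H\le1/\theta$, the latter because $\zeta\le\eta$. The left-hand side of \eqref{left} is then at most $2\eta\le2/3$.

If $\eta>1/3$, then $\delta=\eta^2+2\theta\eta(1-P)>1/9$, and so $\zeta>1/(1+\sqrt8)>1/4$. On $[1/4,1/2]$ we have $(2\zeta-1)(4\zeta-1)\le0$, which is equivalent to $\nu\le\frac23(1-\zeta^2)$. Also $H\le1+2\eta$, because $\zeta\le1/2$. The left-hand side of \eqref{left} is thus at most
\begin{align*}
\frac43\max_{0\le\eta\le1}\eta(1-\eta)(1+2\eta)=\frac43\cdot\frac{10+7\sqrt7}{54}<0.705<\sigma,
\end{align*}
the maximum being attained at $\eta=(1+\sqrt7)/6$.
\end{proof}

\subsection*{The fractional algorithm}
Let $\beta=\gamma^2$, $\Theta=\{0,\gamma,2\gamma,\dots,1\}$ and $Z=\{z\in[0,1]^Y\colon\|z\|\ge1/2\}$.

\begin{algorithm}\label{alg}
\

\emph{Step 1.} Start with $x=0$. For $M=m,m-\gamma,m-2\gamma,\dots,0$, do the following. While some $i$ satisfies $x_i+\beta<1$ and
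\begin{align*}
(1-x_i-\beta)\widehat D_i(x)\ge M+\gamma,
\end{align*}
raise $x_i$ by $\beta$. Record the pair $(x,M)$ at the start and after every change of $x$ or $M$. This gives the \emph{states} $(x^0,M_0),(x^1,M_1),\dots$. For $z\in Z$ and $\theta\in\Theta$, put
\begin{align*}
x^{j,\theta}(z)=x^j\vee b_\theta(z).
\end{align*}
For $0<\theta<1$, the staircase to this point consists of the raises leading to $x^j$, followed by one raise of each coordinate that is still too low.

\emph{Step 2.} For $z\in Z$, let $q(z)$ be the minimum of $1$ and the numbers
\begin{align}\label{Q}
\frac{\widehat F(x^{j,\theta}(z))-\theta^2-M_j\|x^{j,\theta}(z)-b_\theta(z)\|}{2\theta\eta},
\end{align}
taken over all states $j$ and all $\theta\in\Theta\setminus\{0,1\}$. If $q(z)=1$, let $\widehat w(z)=0$. Otherwise let $\widehat w(z)$ be the vector $w$ of the staircase for a minimizing pair $(j,\theta)$, computed with $\widehat D_i$ in place of $D_i$. Put $I=m^2(m+1)^2$ and $z^1=\one$, and let $z^{r+1}$ be the Euclidean projection onto $Z$ of
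\begin{align*}
z^r+\frac{\widehat w(z^r)-\sigma\one}{(m+1)\sqrt I}.
\end{align*}
Fix $z\in\{z^1,\dots,z^I\}$ that maximizes $q(z)-\sigma\|z\|$, and write $x^{j,\theta}=x^{j,\theta}(z)$.

\emph{Step 3.} For each state $j$ except the last, let $\theta_j\in\Theta$ maximize
\begin{align*}
\widehat F(x^{j,\theta})-M_j\|x^{j,\theta}\|.
\end{align*}
For the last state, let $\theta_j=1$. Let $k$ be the first index with $\|x^{k,\theta_k}\|\ge1/2$.

\emph{Step 4.} Let $\mathcal C$ be the chain
\begin{align*}
0=x^0\le\dots\le x^k=x^{k,0}\le x^{k,\gamma}\le\dots\le x^{k,1}=\one.
\end{align*}
Compute the least concave majorant of the points $(\|y\|,\widehat F(y))$, $y\in\mathcal C$. Return the piecewise linear path $\pi$ through the members of $\mathcal C$ that give its vertices, parametrized so that $\|\pi(t)\|=t$.
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{prop}]
There are $O(m^3)$ states, so the running time is polynomial. Let $\Phi$ be the least concave majorant of the points $(\|y\|,F(y))$, $y\in\mathcal C$. It is nondecreasing, because it attains its maximum at $1$. Since $F$ is concave along nonnegative directions, $F(\pi(t))\ge\Phi(t)-2\gamma^2$. Put $t_0=\|x^k\|$.

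\emph{Consequences of Step 1.} If $x_i$ is raised to a new value $x_i'$ at level $M$, then at that moment
\begin{align}\label{raise}
(1-x_i')D_i(x)\ge M.
\end{align}
When the loop at level $M$ ends, $(1-x_i)D_i(x)\le M+2\gamma+\beta m=M+3\gamma$ for all $i$. The left-hand side never increases, and initially it is at most $m$. So every state satisfies
\begin{align}\label{level}
(1-x_i^j)D_i(x^j)\le M_j+4\gamma\qquad\text{for all }i.
\end{align}

Let $O\subset Y$, $\max\{\gamma,\|\one_O\|\}\le c\le1$ and $v=F(\one_O)$, and put $h_j=\max\{0,v-F(x^j)-4\gamma\}$. By monotonicity, concavity along nonnegative directions and \eqref{level},
\begin{align*}
v\le F(x^j\vee\one_O)\le F(x^j)+c(M_j+4\gamma).
\end{align*}
Hence $h_j\le cM_j$.

Let $\tau_j=-\frac1m\sum_i\log(1-x_i^j)$. By \eqref{raise}, a raise of $x_i$ to $x_i'$ between the states $j$ and $j+1$ increases $F$ by at least
\begin{align*}
\frac{M_j\beta}{m(1-x_i')}\ge\frac{M_j}m\log\frac{1-x_i}{1-x_i'}=M_j(\tau_{j+1}-\tau_j).
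\end{align*}
It follows that $h_{j+1}\le h_j\exp(-(\tau_{j+1}-\tau_j)/c)$. Jensen's inequality gives $\tau_j\ge-\log(1-\|x^j\|)$. We conclude that
\begin{align}\label{hbound}
h_j\le cM_j\quad\text{and}\quad h_j\le v\,(1-\|x^j\|)^{1/c}.
\end{align}

\emph{Consequences of Step 2.} Let $z'\in Z$ and $\theta\in\Theta\setminus\{0,1\}$, let $j$ be a state, and put $x=x^{j,\theta}(z')$. Suppose that $x_i>b_\theta(z')_i$. Then all raises of coordinate $i$ in the staircase were made in Step 1. The last of them ended at $x_i$ and took place at a level at least $M_j$. By \eqref{raise}, $D_i\ge M_j/(1-x_i)$ at that moment, and $D_i$ was at least as large at the earlier raises. Thus $w_i\ge(1-x_i)A_i\ge M_j$.

Since $b_\theta(\one_O)=b_\theta(z')+2\theta\eta(\one_O-z')$, Lemma \ref{lemgrad} now gives, for every $O\subset Y$,
\begin{align}\label{cut}
\theta^2+2\theta\eta F(\one_O)\le F(x)-M_j\|x-b_\theta(z')\|+2\theta\eta\langle w,\one_O-z'\rangle.
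\end{align}
As $2\theta\eta\ge\gamma$, the sampling error in \eqref{Q} is at most $\gamma$. Hence
\begin{align}\label{sep}
F(\one_O)\le q(z')+\langle\widehat w(z'),\one_O-z'\rangle+2\gamma.
\end{align}
This is also true, trivially, when $q(z')=1$.

In the norm induced by $\langle\cdot,\cdot\rangle$, the convex set $Z$ has diameter at most $1$, and the vectors $\widehat w(z^r)-\sigma\one$ have length at most $m+1$. The regret bound for projected gradient ascent \cite{Z03} therefore gives, for every $z^*\in Z$,
\begin{align*}
\frac1I\sum_{r=1}^I\langle\widehat w(z^r)-\sigma\one,\ z^*-z^r\rangle\le\frac{m+1}{\sqrt I}=\gamma.
\end{align*}
We take $z^*=\one_O$ and average \eqref{sep} over $z'=z^1,\dots,z^I$. For the vector $z$ fixed in Step 2, the numbers $p=\|z\|\ge1/2$ and $q=q(z)\le1$ then satisfy
\begin{align}\label{support}
q-\sigma p\ge F(\one_O)-\sigma\|\one_O\|-3\gamma\qquad\text{whenever }\|\one_O\|\ge1/2.
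\end{align}

Put $c_\theta=\theta^2+2\theta\eta p=\|b_\theta(z)\|$ and $v_\theta=\theta^2+2\theta\eta q$. The definition of $q(z)$ shows that, for every state $j$, every $\theta\in\Theta\setminus\{0,1\}$ and every $\mu\le M_j$,
\begin{align}\label{credit}
F(x^{j,\theta})-\mu\|x^{j,\theta}\|
\ge v_\theta-\mu c_\theta+(M_j-\mu)\|x^{j,\theta}-b_\theta(z)\|-\gamma
\ge v_\theta-\mu c_\theta-\gamma.
\end{align}

\emph{Consequences of Step 3.} Let
\begin{align*}
\Lambda_j(\theta)=F(x^{j,\theta})-M_j\|x^{j,\theta}\|,\qquad\Lambda_j^*=\max_{\theta\in\Theta}\Lambda_j(\theta).
\end{align*}
Then $\Lambda_j(\theta_j)\ge\Lambda_j^*-\gamma$. This includes the last state, where $M_j=0$. As $M_0=m$, we have $\|x^{0,\theta_0}\|\le(1+\gamma)/m<1/2$. So the index $k$ exists and $k\ge1$.

Consecutive states differ either by $\gamma$ in the level or by $\beta$ in one coordinate. Hence $|\Lambda_k(\theta)-\Lambda_{k-1}(\theta)|\le\gamma$ for all $\theta$. Put $M=M_k$, $y^-=x^{k,\theta_{k-1}}$ and $y^+=x^{k,\theta_k}$. Both points belong to $\mathcal C$, and
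\begin{align}
\|y^-\|&\le1/2+\gamma, & F(y^-)-M\|y^-\|&\ge\Lambda_k^*-3\gamma,\label{ym}\\
\|y^+\|&\ge1/2, & F(y^+)-M\|y^+\|&\ge\Lambda_k^*-\gamma.\label{yp}
\end{align}

\emph{Proof of} (a). The case $c=1$ is clear, so let $c<1$. Let $\lambda$ be the slope of a supporting line of $\Phi$ at $c$. Then $0\le\lambda\le\Phi(c)/c\le2$. Put $\mu=\min\{\lambda,M\}$. We claim that
\begin{align}\label{lagr}
\Phi(c)-\mu c\ge F(x^{k,\theta})-\mu\|x^{k,\theta}\|-5\gamma\qquad\text{for all }\theta\in\Theta.
\end{align}
If $\mu=\lambda$, this holds because the supporting line lies above all points of the chain. If $\mu=M<\lambda$, the supporting line and \eqref{ym} give
\begin{align*}
\Lambda_k^*-3\gamma\le\Phi(c)-Mc+(\lambda-M)(\|y^-\|-c)\le\Phi(c)-Mc+2\gamma,
\end{align*}
and \eqref{lagr} follows again.

By \eqref{support} with $O=Y$, we have $|q|\le1$. So $c_\theta$ and $v_\theta$ are Lipschitz in $\theta$ with an absolute constant. Combining \eqref{lagr} with \eqref{credit}, we obtain
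\begin{align}\label{lagr2}
\Phi(c)\ge v_\theta-\mu(c_\theta-c)-O(\gamma)\qquad\text{for all }\theta\in[0,1].
\end{align}

Let $v'=\max\{v,1-\sigma(1-c)\}$ and $P=c+(1-v')/\sigma$. Applying \eqref{support} to $O$ and to $Y$ gives $q-\sigma p\ge v'-\sigma c-3\gamma$. As $q\le1$, this implies $p\le P+3\gamma/\sigma$. Put $p'=\min\{p,P\}$ and $q'=v'+\sigma(p'-c)$. Then
\begin{align*}
1/2\le p'\le P,\qquad p\le p'+3\gamma/\sigma,\qquad q\ge q'-3\gamma.
\end{align*}
Lemma \ref{lemparabola}, applied to $c,v',p',q'$, provides a $\theta$ with $c_\theta\le c+O(\gamma)$ and $v_\theta\ge\rho(c)v'-O(\gamma)$. Since $0\le\mu\le2$, (a) follows from \eqref{lagr2}.

\emph{Proof of} (b). Suppose that $t\le t_0$. Some $j\le k$ satisfies $t-\beta/m\le\|x^j\|\le t$. By \eqref{hbound} and $c\ge1/m$,
\begin{align*}
v-\Phi(t)\le h_j+4\gamma\le v(1-t)^{1/c}+\beta+4\gamma,
\end{align*}
as required.

Suppose that $t_0<t\le1/2$. Then $t$ lies between $\|x^k\|$ and $\|y^+\|$. By \eqref{yp}, the inequality $\Lambda_k^*\ge\Lambda_k(0)$ and the concavity of $\Phi$,
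\begin{align*}
\Phi(t)\ge F(x^k)+M(t-t_0)-\gamma.
\end{align*}
Both parts of \eqref{hbound} and $t-t_0\le c$ now give
\begin{align*}
v-\Phi(t)\le h_k\left(1-\frac{t-t_0}c\right)+5\gamma\le v(1-t_0)^{1/c}\left(1-\frac{t-t_0}c\right)+5\gamma.
\end{align*}
This completes the proof of the proposition.
\end{proof}

\subsection*{From the path to the ranking}
We may assume that $n$ is large. Let $K=\lceil n^{7/8}\rceil$ and $\kappa=K/n$. The first $K$ places of the ranking are filled by the greedy algorithm. For $T\le K$, \eqref{main} follows from \eqref{NWF}, because $R(c)\le1-1/\e+O(c)$ for small $c$.

Let $Y=X\setminus S_K$, $m=n-K$ and $g(S)=f(S_K\cup S)-f(S_K)$. If $g(Y)=0$, any completion of the ranking is optimal for $T\ge K$. Otherwise we run Algorithm \ref{alg} on $g$. We then draw independent uniform variables $U_i\in(0,1]$, $i\in Y$, and order $Y$ by the first time $t$ at which $\pi_i(t)\ge U_i$. Each set $W(t)=\{i\colon U_i\le\pi_i(t)\}$ is an initial segment of this order. It has expected size $tm$, and the expectation of $g(W(t))$ is $g(Y)F(\pi(t))$.

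The greedy gains are nonincreasing, so all marginal values of $g$ lie in $[0,\Delta]$, where $\Delta=f(S_K)/K$. Fix $T>K$ and put $t=(T-K)/m$. By the bounded differences inequality \cite{McD89}, each of the events
\begin{align*}
|W(t)|>T-K+n^{3/4},\qquad g(W(t))<g(Y)F(\pi(t))-\Delta n^{3/4}
\end{align*}
has probability at most $\exp(-2\sqrt n)$. With probability $1-o(1)$, neither occurs for any $T$. Then $S_T$ omits at most $n^{3/4}$ elements of $W(t)$, and so
\begin{align*}
f(S_T)\ge f(S_K)+g(Y)F(\pi(t))-2\Delta n^{3/4}.
\end{align*}
Here $\Delta n^{3/4}\le n^{-1/8}\OPT_T$. Submodularity also gives $g(Y)\le f(X)\le(n/T)\OPT_T$, so that $\gamma g(Y)=O(\kappa)\OPT_T$. Consequently,
\begin{align}\label{round}
f(S_T)\ge f(S_K)+g(Y)\Phi(t)-O(\kappa)\OPT_T.
\end{align}

Let $c=T/n$, let $O^*$ be an optimal set of size $T$, and put $h=\OPT_T-f(S_K)\ge0$. By monotonicity, $g(O^*\setminus S_K)\ge h$.

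Assume first that $c\ge1/2$. Enlarge $O^*\setminus S_K$ to a set $O\subset Y$ of size $\min\{T,m\}$, and put $c'=|O|/m$. Then $c'\ge c$ and $0\le c'-t\le K/m$. By concavity,
\begin{align*}
\Phi(t)\ge(t/c')\Phi(c')\ge\Phi(c')-O(\kappa).
\end{align*}
The function $\rho$ is increasing and $g(Y)\le2\OPT_T$. Hence Proposition \ref{prop}(a) and \eqref{round} yield
\begin{align*}
f(S_T)\ge f(S_K)+\rho(c)h-O(\kappa)\OPT_T\ge(\rho(c)-O(\kappa))\OPT_T.
\end{align*}

Assume next that $c<1/2$. We apply Proposition \ref{prop}(b) to $O=O^*\setminus S_K$, with $T/m$ in the role of $c$. Put $s=\min\{t,t_0\}$ and $r=(K+sm)/n\in[\kappa,c]$. Then
\begin{align*}
1-s=\frac{1-r}{1-\kappa},\qquad\frac mT=\frac{1-\kappa}c,\qquad1-\frac{(t-s)m}T=\frac rc.
\end{align*}
By \eqref{NWF}, $h\le\e^{-\kappa/c}\OPT_T$. Together with \eqref{round} and the inequality $\e^{-\kappa}\le(1-\kappa)^{1-\kappa}$, this gives
\begin{align}\label{low}
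\frac{\OPT_T-f(S_T)}{\OPT_T}
&\le\e^{-\kappa/c}\left(\frac{1-r}{1-\kappa}\right)^{(1-\kappa)/c}\frac rc+O(\kappa)\nonumber\\
&\le4^\kappa\,\frac rc\,(1-r)^{1/c}+O(\kappa).
\end{align}
In the last step we used $(1-r)^{-1/c}\le(1-c)^{-1/c}\le4$. The function $r\mapsto(r/c)(1-r)^{1/c}$ is largest at $r=c/(1+c)$, where its value is $(1+c)^{-1-1/c}$. As $\kappa=O(n^{-1/8})$, this proves \eqref{main}.

It remains to justify the statement on optimality. By \cite[Theorem 1.4]{FSS}, for every rational $c\in[1/2,1)$ and every $\varepsilon>0$, a possibly randomized algorithm for the budget $cn$ needs exponentially many value queries to achieve $1+\varepsilon$ times a certain ratio. That ratio is $3/4$ for $c=1/2$. For $c>1/2$ it is
\begin{align*}
1-\frac{(1-c)\bigl(1-2\sqrt{c(1-c)}\bigr)}{(2c-1)^2};
\end{align*}
see \cite[Section 3.1]{FSS}. Since $(2c-1)^2=1-4c(1-c)$, both values agree with \eqref{rho}. The proof of Theorem \ref{thm1} is complete. \qed

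\begin{remark}\label{remlow}
Suppose that we omit Steps 2 and 3, and let $\mathcal C$ consist of all the points $x^j$ followed by $\one$. Then Proposition \ref{prop}(b) holds with $s=t$. For $t$ up to the size of the last state the proof is unchanged. For larger $t$ we use that $h_j=0$ at the last state, by \eqref{hbound}. So $r=c$ in \eqref{low}. With probability $1-o(1)$, the resulting ranking achieves $1-(1-c)^{1/c}-O(n^{-1/8})$ for all $T<n/2$ simultaneously. This is the guarantee of \cite{FNS11} and \cite{FSS}, obtained without knowledge of the budget.
\end{remark}

\end{document}
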